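# Anamnesic Neural Differential Equations at the Entropy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural ordinary differential equations process an irregular time series by integrating a hidden state between observations and correcting it when one arrives. The PolyODE architecture of De Brouwer and Krishnan adds a polynomial memory, so that the state can represent the history of the signal regardless of when it was sampled. We determine exactly how often a partially observed nonlinear system must be sampled for such a representation to be stable in mean square. For an observable analytic system with one channel sampled at Poisson rate $\lambda$, the condition is

$$\lambda>2\sum_i\chi_i^+,$$

where the $\chi_i$ are the Lyapunov exponents. For an SRB measure, the threshold is twice the Kolmogorov–Sinai entropy. At or below it, no sampling-invariant neural ODE is stable, whatever its dimension. Above it, a PolyODE converges exponentially from every initial state. For smooth systems with several groups of channels sampled on separate clocks, we obtain the entire region of admissible rates.

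## 1 Introduction

Measurements of physical and biological systems often arrive at irregular times and cover only part of the state. Neural ODEs with jumps are a standard model for such data (Rubanova et al., 2019). Ideally, their hidden state describes the underlying trajectory, so that two sampling schedules for the same trajectory lead to the same representation.

De Brouwer and Krishnan (2023) pursue this goal with PolyODE. The model fills the gaps between observations with its own forecast and stores the result as coefficients on orthogonal polynomials. These coefficients then drive the next forecast. It performs well on partially observed chaotic systems under Poisson sampling.

Their reconstruction bound compares the memory with the model's own forecast. It leaves open whether that forecast approaches the true signal. Forecast errors enter the memory, the memory produces new forecast errors, and chaos amplifies both. We ask at which sampling rates this loop can be made to converge, and whether a different or larger architecture could do better.

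**Contributions.**

1. We prove a lower bound on the sampling rates for every continuously differentiable neural ODE whose representation is independent of the sampling times. It holds in every hidden dimension.
2. We prove that PolyODE attains this bound, with its usual reset and a fixed Laguerre memory. Convergence is global and holds for the nonlinear system. No hyperbolicity is assumed.
3. We identify the threshold with twice the entropy: each scalar observation is worth exactly half a nat to these models. An estimator that stores time stamps needs only twice the largest Lyapunov exponent, so the difference measures the cost of sampling invariance.

## 2 Related work

*Polynomial memories and observers:* The memory of PolyODE comes from HiPPO (Gu et al., 2020). Recovering a nonlinear state from a stable linear filter of its output is the idea of Kazantzis and Kravaris (1998) and Andrieu and Praly (2006). Feeding an observer with a forecast that is reset at each sample is due to Karafyllis and Kravaris (2009), who prove convergence for sufficiently frequent sampling. Our construction uses both ideas.

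*Estimation with random observations:* For linear systems, Sinopoli et al. (2004) study random losses through a modified Riccati equation. Sharp thresholds in terms of unstable eigenvalues appear in Elia (2005) and Braslavsky et al. (2007). The constant 2 in our threshold already occurs in this linear theory. Tanwani and Yufereva (2024) treat linear filters with Poisson sampling. Park and Sahai (2011) show that, with nonuniform sampling, the Kalman filter is limited only by the largest eigenvalue.

The closest nonlinear result that we know is by Diwadkar and Vaidya (2013). They give a necessary condition, in terms of Lyapunov exponents, for discrete-time observers that copy the system. Our condition applies in every hidden dimension and is also sufficient, for global convergence.

*Entropy and metrics:* Entropy also governs estimation over channels with a finite bit rate (Matveev and Pogromsky, 2019), where it can be characterized through Riemannian metrics (Kawan et al., 2021). Metrics that contract unobserved directions are studied by Sanfelice and Praly (2012). Our observations are exact real numbers, so the limit here comes from their random timing. Our condition on subspaces has the form of the finiteness criterion for Brascamp–Lieb inequalities (Bennett et al., 2008).

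## 3 Background

**Orthogonal polynomial memory:** Fix $\beta>0$, let $\mathrm{La}_k$ be the Laguerre polynomials, and put $\ell_k(s)=\beta e^{-\beta s}\mathrm{La}_k(\beta s)$. For a signal $u$ with values in $\mathbb R^d$, the vectors

$$c_k(t)=\int_0^\infty \ell_k(s)u(t-s)\,ds,\qquad 0\le k<N,$$

are the projection coefficients of its past for the weight $\beta e^{-\beta s}$. They satisfy $\dot c_k=\beta(u-\sum_{j\le k}c_j)$, which we write as $\dot c=Ac+Bu$. This is the translated Laguerre member of the HiPPO family.

**Dynamical system:** Let $f$ be a smooth vector field on $\mathbb R^n$ with flow $\Phi_t$, and let $K$ be a compact set with $\Phi_tK=K$ for all $t$. After cutting off $f$ away from $K$, we assume that it has compact support. Write $x_t=\Phi_tx$ and $F=Df$.

An ergodic probability measure $\mu$ on $K$ has Lyapunov exponents $\chi_1\ge\dots\ge\chi_n$. Set $\chi_i^+=\max(\chi_i,0)$. If $\mu$ is an SRB measure, its entropy is $h_\mu=\sum_i\chi_i^+$ (Ledrappier and Strelcyn, 1982).

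**Dynamics of subspaces:** The flow moves a subspace $V\subset\mathbb R^n$ at $x$ to $V_t=D\Phi_t(x)V$. The orthogonal projection $\Pi$ onto $V_t$ satisfies

$$\dot\Pi=(I-\Pi)F\Pi+\Pi F^\top(I-\Pi),\tag{1}$$

and the logarithm of volume in $V_t$ grows at rate $\operatorname{tr}(F\Pi)$. A *lift* of $\mu$ is an invariant probability measure on pairs $(x,V)$, with $V\ne0$, whose first marginal is $\mu$.

## 4 Methodology

**Problem Setup.** The observed signal $y=Cx$ consists of $d$ coordinates of the state. They are partitioned into groups $y_m=C_mx$. Group $m$ is observed at the times of a Poisson process of rate $\lambda_m>0$, and these clocks are independent. A common clock and separate clocks for all channels are both special cases. In the results below, expectations are over the clocks, with the trajectory fixed.

For the positive results, the observed past must determine the state.

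**Assumption (O).** Distinct points of $K$ have distinct observed pasts $(C\Phi_{-s}x)_{s\ge0}$. For $x\in K$ and $\xi\ne0$, the function $s\mapsto CD\Phi_{-s}(x)\xi$ is not identically zero on $[0,\infty)$.

A *model* has a hidden state $h$ of any finite dimension. It follows $\dot h=\phi(h)$ between observations and applies $h\leftarrow J_m(h,y_m)$ when group $m$ is observed. An encoder $\Theta$ initializes it, and a decoder gives the estimate $\hat x=\mathcal D(h)$. All these maps are $C^1$.

**Definition (Sampling invariance).** A model is *sampling invariant* if, for all $x$ in a neighbourhood of $K$,

$$\phi(\Theta(x))=D\Theta(x)f(x),\qquad J_m(\Theta(x),C_mx)=\Theta(x),\qquad \mathcal D(\Theta(x))=x.\tag{2}$$

When correctly initialized, such a model holds the representation $\Theta(x_t)$ under every sampling schedule.

**Objective (Stable tracking).** Start the model at $\Theta(x')$ and give it samples of the trajectory from $x$. It is *stable along $x$* if there are $M,\alpha>0$ such that

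$$\mathbb E|\hat x_t-x_t|^2\le Me^{-\alpha t}|x'-x|^2\tag{3}$$

for all $t\ge0$ and all $x'$ near $x$.

### 4.1 PolyODE

We use a forecast $h_0\in\mathbb R^d$ and a memory $c\in\mathbb R^{dN}$.

**Integration Step.**

$$\dot c=Ac+Bh_0,\qquad \dot h_0=\psi(h_0,c).\tag{4}$$

**Update Step.** When group $m$ is observed, replace the corresponding coordinates of $h_0$ by $y_m$.

The original architecture has further hidden variables, into which $c$ is copied at each update. We obtain (4) by giving them the same dynamics and initial value as $c$. The target representation is

$$\Theta(x)=(Cx,\Theta_N(x)),\qquad \Theta_N(x)=\Big(\int_0^\infty\ell_k(s)\,C\Phi_{-s}x\,ds\Big)_{k<N}.$$

We write the error as $w_t=(e_t,z_t)=(h_0(t),c(t))-\Theta(x_t)$.

### 4.2 The critical sampling rate

Define the *deficit*

$$\Delta(x,V)=2\operatorname{tr}(F(x)\Pi_V)-\sum_m\lambda_m\dim(C_mV),\qquad \Delta^*(\mu)=\max_{\text{lifts }\hat\mu}\int\Delta\,d\hat\mu .$$

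It compares the growth of squared volume in $V$ with the rate at which dimensions of $V$ are observed. The maximum exists because $\Delta$ is upper semicontinuous and the lifts form a nonempty compact set.

**Result 4.1 (Exact rate region).** *Let $\mu$ be an ergodic probability measure on $K$.*

*(a) If $\Delta^*(\mu)\ge0$, every sampling-invariant model fails to be stable along $\mu$-almost every $x$.*

*(b) If $\Delta^*(\mu)<0$ and (O) holds, there are $\beta$, $N$ and a compactly supported $C^1$ function $\psi$ for which PolyODE is sampling invariant and has the following property. For $\mu$-almost every $x$ and every $R$, there are $M,\alpha>0$ such that*

$$\mathbb E|w_t|^2\le Me^{-\alpha t}|w_0|^2\qquad(t\ge0,\ |w_0|\le R).$$

*In particular, it is stable along $\mu$-almost every $x$.*

*(c) Suppose that (O) holds and $\Delta^*(\nu)<0$ for every ergodic $\nu$ on $K$. Then one PolyODE works for all $x\in K$, with $M$ and $\alpha$ independent of $x$. If the observations carry errors of norm at most $\sigma\le1$ that do not anticipate the clocks, then*

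$$\mathbb E|w_t|^2\le Me^{-\alpha t}|w_0|^2+M\sigma^2.$$

Appendix A proves (a), and Appendices B and C prove (b) and (c).

The conclusion controls reverse reconstruction of the true signal. By orthogonality, the weighted squared reconstruction error is the error of the best polynomial approximation to the true past, plus $|z_t|^2$.

**Result 4.2 (Entropy threshold).** *Suppose that $f$ is real analytic near $K$, that every group is a single channel, and that each channel alone satisfies (O). Then $\Delta^*(\mu)<0$ if and only if*

$$\sum_m\lambda_m>2\sum_i\chi_i^+.$$

*For an SRB measure, stable sampling-invariant tracking is therefore possible exactly when the total rate exceeds $2h_\mu$.*

The next result shows that the sum over all unstable directions is caused by the restriction on the model.

**Result 4.3 (Keeping time stamps).** *Suppose that $f$ is real analytic near $K$, that there is one channel, and that (O) holds. If $\lambda>2\sup_\nu\chi_1(\nu)$, with the supremum over ergodic measures on $K$, there is a measurable causal estimator that stores time stamps and satisfies*

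$$\mathbb E|\hat x_t-x_t|^2\le Me^{-\alpha t}|x'-x|^2+M\sigma^2$$

*for all $x\in K$, all initial guesses $x'$, and observation errors bounded by $\sigma$.*

Both results are proved in Appendix D.

## 5 Examples

**Lorenz96.** Consider $\dot x^i=(x^{i+1}-x^{i-2})x^{i-1}-x^i+F_0$, with indices modulo 5 and $F_0\ne0$. Hide $x^4$, as in the experiments of De Brouwer and Krishnan. The coefficient of $x^4$ is $x^1-x^3$ in $\dot x^0$, and it is $-x^0$ in $\dot x^1$.

If either part of (O) failed, both coefficients would vanish along a past trajectory. The equation for $x^0$ would then give $F_0=0$. Thus (O) holds on every compact invariant set, and Result 4.1 gives the exact rate region for every grouping of the four channels.

**Lorenz63.** Observe the first and third coordinates on one clock. The second is a linear combination of the first and its derivative, so (O) holds. The physical measure has one positive exponent, and the proof of Result 4.2 gives the threshold $2\chi_1$. With the usual numerical estimate $\chi_1\approx0.906$, this is about $1.81$ observations per unit time.

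If the third coordinate is hidden instead, (O) fails at the origin. Only part (a) of Result 4.1 then applies to the whole attractor.

## 6 Conclusion

A representation that is independent of the sampling schedule can be maintained exactly when observations outpace the growth of squared volume in every invariant family of subspaces. Under (O), a linear polynomial memory and a reset suffice to reach this limit.

The results concern existence. They do not bound $N$ or show that training finds a suitable $\psi$, and the global decay rate may be small. The construction uses the Laguerre memory, while the original experiments use Legendre polynomials. The threshold is specific to mean square error, and almost sure convergence can occur at lower rates.

# Appendix

Throughout, $M$ denotes a finite constant that may change from line to line. Symmetric matrices are ordered as quadratic forms.

## A The lower bound

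Fix $x\in K$, a time $t>0$, and a subspace $V$ of dimension $k\ge1$. Identify $V$ isometrically with $\mathbb R^k$, and put

$$X_s=D\Phi_s(x)|_V,\qquad Y_m(s)=C_mX_s.$$

**Influence of the observations.** Fix the observation times $t_i\le t$ and their groups $m_i$. Near the exact data, $\hat x_t$ is a $C^1$ function of the initial guess and the observed values. Let $Z_0$ be its derivative in the initial guess, restricted to $V$. Let $U_i$ be its derivative in the $i$th observed value.

By (2), the model is exact on all nearby trajectories. Differentiating this fact gives

$$X_t=Z_0+\sum_iU_iY_{m_i}(t_i).$$

The unperturbed hidden state at time $s$ is $\Theta(x_s)$ under every schedule. The matrix $U_i$ is a product of the derivative of $J_{m_i}$ in the observation, the linearized flows and updates after $t_i$, and the derivative of the decoder. It therefore depends only on $(t_i,m_i)$ and the later schedule. Hence

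$$Z_s=X_t-\sum_{t_i>s}U_iY_{m_i}(t_i)$$

depends only on the schedule in $(s,t]$. The norms of these matrices are at most $M^{1+\#\{t_i\}}$, which has finite moments of all orders.

**A comparison equation.** For a positive definite $k\times k$ matrix $P$, let $Q_m(s)$ be the orthogonal projection onto the range of $P^{1/2}Y_m(s)^\top$. Solve

$$\dot P=-\sum_m\lambda_mP^{1/2}Q_mP^{1/2},\qquad P(0)=I.\tag{5}$$

The quadratic form of $P-P^{1/2}Q_mP^{1/2}$ is

$$v\mapsto\min_u\,(v-Y_m^\top u)^\top P(v-Y_m^\top u).$$

It is monotone and homogeneous in $P$. So the right side of (5) is locally Lipschitz in $P$, uniformly in $s$, and it is measurable in $s$. A solution exists on $[0,t]$ and satisfies $e^{-s\sum\lambda_m}I\le P(s)\le I$. Moreover,

$$\frac d{ds}\log\det P=-\sum_m\lambda_m\dim(C_mV_s).\tag{6}$$

Set $v(s)=\|Z_sP(s)^{1/2}\|_{\mathrm F}^2$. At an observation, $Z_{t_i-}=Z_{t_i}-U_iY_{m_i}$, and $Y_{m_i}P^{1/2}(I-Q_{m_i})=0$. Therefore

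$$v(t_i-)\ge\|Z_{t_i}P^{1/2}(I-Q_{m_i})\|_{\mathrm F}^2=v(t_i)-\|Z_{t_i}P^{1/2}Q_{m_i}\|_{\mathrm F}^2.$$

Adding the jumps and the continuous change gives

$$v(t)-v(0)\le\sum_i\|Z_{t_i}P^{1/2}Q_{m_i}\|_{\mathrm F}^2-\sum_m\lambda_m\int_0^t\|Z_sP^{1/2}Q_m\|_{\mathrm F}^2\,ds.$$

Since $Z_s$ depends only on the later schedule, the right side has mean zero by the Poisson compensation formula in reversed time. Also, $v(t)$ is deterministic. The arithmetic–geometric mean inequality and (6) now yield

$$\mathbb E\|Z_0\|_{\mathrm F}^2\ge\operatorname{tr}\big(X_t^\top X_tP(t)\big)\ge k\exp\Big(\frac1k\int_0^t\Delta(x_s,V_s)\,ds\Big).\tag{7}$$

**Proof of Result 4.1(a).** If (3) holds along $x$, Fatou's lemma gives $\mathbb E\|Z_0\|_{\mathrm F}^2\le kMe^{-\alpha t}$. By (7), the upper time average of $\Delta(x_s,V_s)$ is then negative for every $V\ne0$.

If $\Delta^*(\mu)\ge0$, some ergodic component of a maximizing lift has $\int\Delta\ge0$. We can take its marginal to be $\mu$, because $\mu$ is ergodic. By Birkhoff's theorem, $\mu$-almost every $x$ admits a $V\ne0$ with nonnegative time average. So (3) fails there. ∎

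**Remark.** With one clock, this proof covers every $C^1$ PolyODE that forecasts exactly near $K$ when initialized with $\Theta_N$ and that decodes the state from its memory. Its auxiliary variables may drift between observations. Each update restores a state that is determined by $x_{t_i}$, and the derivative of the update in the observation is constant. Hence $U_i$ still depends only on $t_i$ and the later schedule.

## B A metric adapted to the sampling rates

Assume (O). Let $\mathcal M=\{\mu\}$ in case (b), and let $\mathcal M$ contain all invariant probability measures on $K$ in case (c). There is $a\in(0,1]$ such that $\int\Delta\,d\hat\nu\le-2na$ for every lift of a member of $\mathcal M$. In case (c), this holds because the maximum over all lifts is attained at an ergodic measure.

We now also allow $V=0$, where $\Delta=0$. Every invariant probability measure $\hat\nu$ on pairs with marginal in $\mathcal M$ satisfies

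$$\int(\Delta+2a\dim V)\,d\hat\nu\le0.\tag{8}$$

Indeed, its restriction to $V\ne0$ is a multiple of a lift of a member of $\mathcal M$. In case (b) this uses ergodicity.

For a positive definite matrix $G$, define

$$S_m(G)=C_m^\top(C_mG^{-1}C_m^\top)^{-1}C_m.$$

We have $\xi^\top S_m(G)\xi=\min\{\zeta^\top G\zeta:C_m\zeta=C_m\xi\}$. Hence $S_m$ is concave, and

$$\lambda_{\min}(G)\,C_m^\top C_m\le S_m(G)\le G.$$

For a matrix field, write $\mathcal LG=(f\cdot\nabla)G+F^\top G+GF$.

**Lemma B.1.** *There are $\epsilon>0$ and a smooth positive definite field $G$ on $\mathbb R^n$ such that, on $K$,*

$$\mathcal LG\le-aG+\sum_m\lambda_mS_m(G)+\epsilon C^\top C,\tag{9}$$

*and $\rho=\epsilon\operatorname{tr}(CG^{-1}C^\top)$ satisfies $\int\rho\,d\nu\le a/8$ for every $\nu\in\mathcal M$.*

The last term of (9) acts as a weak continuous observation. Since $\epsilon C^\top C\le\rho G$, the lemma says that its average contribution is small.

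*Proof.* **Step 1: a Riccati equation.** For $0<\epsilon<1$, solve along each orbit

$$\dot G=-F^\top G-GF-2aG-G^2+\sum_m\lambda_mS_m(G)+\epsilon C^\top C,\qquad G(0)=I.\tag{10}$$

Constants in this proof do not depend on $\epsilon$. The term $-G^2$ gives $G\le MI$. Every solution of $\dot\xi=F\xi$ then satisfies

$$\frac d{ds}\,\xi^\top G\xi\ge-M\,\xi^\top G\xi+\epsilon|C\xi|^2.$$

Thus $G$ stays positive definite and exists for all $s\ge0$.

By (O) and compactness, there is $s_0$ with $\int_0^{s_0}|CD\Phi_{-s}(x)\xi|^2ds\ge|\xi|^2/M$ on $K$. Integrating the last differential inequality over an interval of length $s_0$, or from time zero when $s<s_0$, gives $G\ge(\epsilon/M)I$ on orbits in $K$.

Let $P=G^{-1}$, and let $Q_m$ be the orthogonal projection onto the range of $P^{1/2}C_m^\top$. Then $\dot P=FP+PF^\top+Y$, where

$$Y=2aP+I-\sum_m\lambda_mP^{1/2}Q_mP^{1/2}-\epsilon PC^\top CP.$$

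The two bounds on $G$ imply $-MP\le Y\le MP$.

**Step 2: approximate projections.** For $\theta\ge1$, set $\Pi=P(\theta I+P)^{-1}$. Then

$$\dot\Pi=\theta(\theta I+P)^{-1}\dot P(\theta I+P)^{-1}.$$

Since $\theta P(\theta I+P)^{-2}=\Pi-\Pi^2$, this is equation (1) up to an error of norm at most $M\|\Pi-\Pi^2\|$. Using $P\Pi=P-\theta\Pi$, we also obtain

$$\begin{aligned}\frac d{ds}\log\det(\theta I+P)+\epsilon\operatorname{tr}(CPC^\top)\le{}&2\operatorname{tr}(F\Pi)+2a\operatorname{tr}\Pi\\&-\sum_m\lambda_m\operatorname{tr}(\Pi Q_m)+\frac n\theta+d\epsilon\theta.\end{aligned}\tag{11}$$

Say that there is an *$R$-gap* if $P$ has no eigenvalue in $[\theta/R,\theta R]$. In that case, $\Pi$ is within $1/R$ of the spectral projection $\Pi^\circ$ of $P$ above $\theta$.

Fix $\gamma>0$, and let $r_{m,\gamma}(\Pi)$ count the singular values of $C_m\Pi$ that exceed $\gamma$. We claim that an $R$-gap with $R>2/\gamma$ implies

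$$\operatorname{tr}(\Pi Q_m)\ge r_{m,\gamma}(\Pi)-\frac{4n}{(R\gamma)^2}-\frac nR.\tag{12}$$

There is a space of vectors $v$, of dimension $r_{m,\gamma}$, on which $|\Pi^\circ C_m^\top v|\ge\gamma|v|/2$. For $u=P^{1/2}C_m^\top v$ we have

$$|\Pi^\circ u|\ge\sqrt{\theta R}\,\gamma|v|/2,\qquad |(I-\Pi^\circ)u|\le\sqrt{\theta/R}\,|v|.$$

These $u$ form a subspace of the range of $Q_m$ of the same dimension. Summing $|\Pi^\circ u|^2$ over an orthonormal basis of it proves (12).

**Step 3: averaging over scales.** Take any sequence $\epsilon\to0$ and any $\nu_\epsilon\in\mathcal M$. Choose independently:

- a starting point with law $\nu_\epsilon$;
- a time $s$ uniform on $[0,\epsilon^{-2}]$;
- a level $\theta$ with $\log\theta$ uniform on $[0,\frac12\log(1/\epsilon)]$.

Write $\langle\cdot\rangle$ for the resulting average. For fixed $R$, an $R$-gap fails with probability at most $4n\log R/\log(1/\epsilon)$, which tends to zero.

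Pass to a subsequence along which the law of $(x_s,\Pi)$ converges to a measure $\hat\nu$. It is supported on orthogonal projections, and its marginal lies in $\mathcal M$.

The time derivative of any smooth function of $(x_s,\Pi)$ has average $O(\epsilon^2)$. The error in (1) has average norm tending to zero. Thus the generator of the flow on pairs, applied to any smooth function, has zero integral against $\hat\nu$. So $\hat\nu$ is invariant.

Now average (11). The derivative contributes $O(\epsilon^2\log(1/\epsilon))$, and the last two terms tend to zero. Apply (12) and the lower semicontinuity of $r_{m,\gamma}$. Letting $R\to\infty$ and then $\gamma\to0$ gives

$$\limsup\,\big\langle\epsilon\operatorname{tr}(CPC^\top)\big\rangle\le\int(\Delta+2a\dim V)\,d\hat\nu\le0,$$

by (8). The sequences were arbitrary, so this nonnegative average tends to zero uniformly over $\mathcal M$.

**Step 4: a metric depending only on the state.** Let $G_s(x)$ be the value at time $s$ of the solution of (10) along the orbit starting at $\Phi_{-s}x$. It is smooth in $(s,x)$, and $(\partial_s+f\cdot\nabla)G_s$ equals the right side of (10). Set

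$$\bar G=\epsilon^2\int_0^{\epsilon^{-2}}G_s\,ds.$$

Integrating in $s$ and using the concavity of $S_m$ gives

$$\mathcal L\bar G\le-2a\bar G+\sum_m\lambda_mS_m(\bar G)+\epsilon C^\top C+\epsilon^2I.$$

For small $\epsilon$ we have $\epsilon^2I\le a\bar G$ on $K$, which proves (9). Finally, convexity of matrix inversion and invariance of $\nu$ bound $\int\epsilon\operatorname{tr}(C\bar G^{-1}C^\top)\,d\nu$ by the average in Step 3. This is at most $a/8$ for small $\epsilon$. ∎

## C Construction of the PolyODE

### C.1 An auxiliary observer

Fix $G$, $\epsilon$ and $\rho$ from Lemma B.1. Define

$$L_m=G^{-1}C_m^\top(C_mG^{-1}C_m^\top)^{-1},$$

and let $L$ be the $n\times d$ matrix with blocks $L_m$. Then

$$GL_mC_m=S_m(G),\qquad (I-L_mC_m)^\top G(I-L_mC_m)=G-S_m(G).\tag{13}$$

Along an orbit in $K$, consider the linear system with input $e$,

$$\dot\xi=F\xi+\kappa L(e-C\xi).\tag{14}$$

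When $e=0$, the derivative of $\xi^\top G\xi$ is $\xi^\top(\mathcal LG-2\kappa\sum_mS_m)\xi$. By (9) and the lower bound on $S_m$, it is at most $-a\,\xi^\top G\xi$ for all large $\kappa$.

The propagator from time $-s$ to time $0$ along the orbit of $x$ therefore satisfies $\|\Psi_s(x)\|\le Me^{-as/2}$. The input kernel of (14) is

$$k_x(s)=\kappa\Psi_s(x)L(\Phi_{-s}x).$$

### C.2 Reading the observer from the memory

Put $b=\max(1,\sup\|F\|)$ and $\beta=3b$. Since $\|D\Phi_{-s}\|\le e^{bs}$, the map $\Theta_N$ is $C^1$.

For a linear map $\Lambda:\mathbb R^{dN}\to\mathbb R^n$ with blocks $\Lambda_j$, call $\sum_j\Lambda_j\ell_j(s)$ its *kernel*. Then

$$\Lambda\,D\Theta_N(x)=\int_0^\infty\Big(\sum_j\Lambda_j\ell_j(s)\Big)CD\Phi_{-s}(x)\,ds.\tag{15}$$

**Lemma C.1.** *Fix a large $\kappa$ and any $\eta>0$. There are $N$ and a $C^1$ map $\mathcal D:\mathbb R^{dN}\to\mathbb R^n$, with $\mathcal D\circ\Theta_N=\mathrm{id}$ near $K$, such that the kernel $\tilde k_x$ of $D\mathcal D(\Theta_N(x))$ satisfies*

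$$\int_0^\infty e^{as/2}\|\tilde k_x(s)-k_x(s)\|^2ds\le\eta^2\qquad(x\in K).\tag{16}$$

*Proof.* By completeness of the Laguerre functions, the $\ell_j$ span a dense subspace of $\mathcal H=L^2(e^{4bs}ds)$. Integration against a function of growth $O(e^{bs})$ is continuous on $\mathcal H$. Such a function therefore vanishes if all its Laguerre coefficients do.

By (O) and compactness of the unit tangent vectors over $K$, some $\Theta_N$ is an immersion at every point of $K$. It separates nearby points of $K$. By compactness again, finitely many further coefficients separate the remaining pairs. Thus some $\Theta_{N_0}$ embeds a neighbourhood of $K$.

Local left inverses and a partition of unity give a global $C^1$ map $r$ with $r\circ\Theta_{N_0}=\mathrm{id}$ near $K$. For $N\ge N_0$, we let $r$ act on the first $N_0$ blocks. Let $\Gamma_x$ be the kernel of $Dr(\Theta_{N_0}(x))$. By (15),

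$$\int_0^\infty\Gamma_x(s)CD\Phi_{-s}(x)\,ds=I.$$

A solution of $\dot\xi=F\xi$ solves (14) with $e=C\xi$. Hence, for every $T$,

$$I=\Psi_T(x)D\Phi_{-T}(x)+\int_0^Tk_x(s)CD\Phi_{-s}(x)\,ds.$$

Define

$$k_x^{(T)}(s)=\begin{cases}k_x(s),&s<T,\\ \Psi_T(x)\,\Gamma_{\Phi_{-T}x}(s-T),&s\ge T.\end{cases}$$

The two identities and the decay of $\Psi$ give

$$\int_0^\infty k_x^{(T)}(s)CD\Phi_{-s}(x)\,ds=I,\qquad \int_0^\infty e^{as/2}\|k_x^{(T)}-k_x\|^2ds\le M_\kappa e^{-aT/2}.$$

Fix $T$ so that the last bound is below $\eta^2/4$.

The map $x\mapsto k_x^{(T)}$ is continuous from $K$ to matrices with entries in $\mathcal H$. For large $N$, it can be approximated uniformly, as closely as we wish, by the kernels of a smooth matrix field $\Lambda(x)$. By (15), $I-\Lambda D\Theta_N$ is then as small as we wish on $K$. Set

$$\mathcal D(c)=r(c)+\Lambda(r(c))\big(c-\Theta_N(r(c))\big).$$

This is a left inverse of $\Theta_N$ near $K$. Its derivative at $\Theta_N(x)$ is $\Lambda+(I-\Lambda D\Theta_N)Dr$. The kernel of the second term is $(I-\Lambda D\Theta_N)\Gamma_x$, and $\Gamma_x$ does not depend on $N$. A sufficiently close approximation therefore gives (16). ∎

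With $\hat x=\mathcal D(c)$, define

$$\psi(h_0,c)=Cf(\hat x)+\kappa\big(CL(\hat x)-I\big)(h_0-C\hat x),\tag{17}$$

and multiply it by a smooth compactly supported cutoff equal to one near $\Theta(K)$. Then $\psi(\Theta(x))=Cf(x)$ near $K$, so the model satisfies (2). It remains to choose $\kappa$ and $\eta$.

### C.3 Stability of the linearization

In this subsection, $w=(e,z)$ denotes the solution of the linearized error equation. Put $\tilde\xi=D\mathcal D(\Theta_N(x_t))z$. Between observations,

$$\dot z=Az+Be,\qquad \dot e=CF\tilde\xi+\kappa(CL-I)(e-C\tilde\xi).$$

An observation of group $m$ sets the block $e^{(m)}$ of $e$ to zero.

Let $\xi$ solve (14) with this input and $\xi_0=0$. Define

$$p=\tilde\xi-\xi,\qquad u=e-C\xi,\qquad \zeta=\xi+Lu,\qquad q_t=\int_0^te^{-as/2}|e_{t-s}|^2ds.$$

All eigenvalues of $A$ equal $-\beta$. Variation of constants, (16) and the Cauchy–Schwarz inequality give

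$$|p_t|^2\le2\eta^2q_t+M'e^{-at}|z_0|^2,\tag{18}$$

where $M'$ may depend on all our choices.

Between observations,

$$\dot u=-\kappa u+O_\kappa(|p|),\qquad \dot\zeta=F\zeta+(\dot L-FL)u+O_\kappa(|p|),\qquad \dot q=-\tfrac a2q+|e|^2.$$

We have $e^{(m)}=C_m\zeta+O(|u|)$. An observation of group $m$ therefore gives

$$\zeta^+=\zeta-L_me^{(m)}=(I-L_mC_m)\zeta+O(|u|),\qquad |u^+|\le M(|\zeta|+|u|).$$

Here and below, constants without a subscript or prime are independent of $\kappa$, $\eta$ and $N$. Those with subscript $\kappa$ are independent of $\eta$ and $N$.

For $0<\delta\le1$, let

$$\mathcal V=\zeta^\top G\zeta+\delta(|u|^2+q).$$

Its drift is its derivative between observations plus the jumps weighted by their rates. By (9), (13) and $\epsilon C^\top C\le\rho G$, the drift is at most

$$(\rho-a)\zeta^\top G\zeta+M\big(\delta|\zeta|^2+|\zeta||u|+|u|^2\big)-2\kappa\delta|u|^2-\frac{a\delta}2q+M_\kappa|p|(|\zeta|+|u|).$$

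First choose $\delta$ small and then $\kappa$ large. By Young's inequality, the terms without $p$ are then at most $(\rho-a/2)\mathcal V$. Next choose $\eta$ small. By (18), the last term is then at most $(a/4)\mathcal V+M'e^{-at}|z_0|^2$. This fixes the model, and constants may from now on depend on it.

Resets do not increase $|w|$, so all variables are deterministically bounded on bounded time intervals. Dynkin's formula and Grönwall's inequality therefore apply to $\mathcal V$. We also have $|e|^2\le M\mathcal V$ and $|z_t|^2\le M(q_t+e^{-at}|z_0|^2)$. Since $\rho\ge0$, the linearized error satisfies

$$\mathbb E|w_t|^2\le M_0\exp\Big(\int_0^t\big(\rho(x_s)-\tfrac a4\big)ds\Big)|w_0|^2\qquad(x\in K).\tag{19}$$

### C.4 Global convergence

We return to the nonlinear error $w$, with $|w_0|\le R$, and record three properties.

**Boundedness.** Take a cube containing the initial forecasts, all possible observations, and the projection of the support of $\psi$. Neither the flow nor a reset moves $h_0$ out of this cube. Since $A$ is stable, $|w_t|\le R_1$ for all $t$ and all schedules, also in the presence of noise.

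**Local contraction.** Without noise, a reset acts on $w$ as an orthogonal projection. The vector field is globally Lipschitz and has a uniformly continuous derivative. By Grönwall's inequality, $|w_t|\le e^{Mt}|w_0|$. On a fixed time interval, the nonlinear and linearized errors differ by $o(|w_0|)$, uniformly in $x$ and in the schedule.

Fix $T>0$ with $4M_0\le e^{aT/16}$. By (19), there is $\delta_0>0$ such that $|w_0|\le\delta_0$ implies

$$\mathbb E|w_T|^2\le g(x)|w_0|^2,\qquad g(x)=2M_0\exp\int_0^T\big(\rho(x_s)-\tfrac a4\big)ds.\tag{20}$$

**Return from large errors.** For every $\delta_1>0$ there are an integer $J\ge1$ and $p_0>0$ with the following property. From any reachable state, the error a time $JT$ later is at most $\delta_1$ with probability at least $p_0$.

To see this, divide that period into intervals of length $\tau$. With positive probability, every group is observed in every interval. Since $\dot e$ is bounded, on this event $|e|\le M\tau$ after the first interval. The equation $\dot z=Az+Be$ then bounds the final error by $M(e^{-JT}+\tau)$. Take $J$ large and $\tau$ small.

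**Proof of Result 4.1(b).** Define

$$W(x)=\sum_{j\ge0}2^j\prod_{i<j}g(x_{iT})\le\sum_{j\ge0}\exp\int_0^{jT}\big(\rho(x_s)-\tfrac{3a}{16}\big)ds.$$

Since $\int\rho\,d\mu\le a/8$, Birkhoff's theorem shows that $W$ is finite almost everywhere. It satisfies $W(x)=1+2g(x)W(x_T)$. Put

$$v_j=\min\{W(x_{jT})|w_{jT}|^2,\ \delta_0^2\}.$$

If $v_j<\delta_0^2$, then (20) bounds the conditional mean of $v_{j+1}$ by $v_j/2$. Otherwise $v_{j+1}\le v_j$. So $(v_j)$ is a supermartingale.

Fix $W_0$, and take $J$ and $p_0$ for $\delta_1=\delta_0/\sqrt{2W_0}$. Whenever $W(x_{(j+J)T})\le W_0$,

$$\mathbb E[v_{j+J}\mid\text{past up to }jT]\le(1-p_0/2)\,v_j.\tag{21}$$

For $v_j<\delta_0^2$, this follows from the halving in the first step and the supermartingale property. For $v_j=\delta_0^2$, it follows from the return property.

Apply Birkhoff's theorem to $\Phi_T$. For almost every $x$ there is $W_0$ such that $W(x_{jT})\le W_0$ on a set of indices of positive density. This set has a $J$-separated subset of positive lower density. Applying (21) on the corresponding disjoint blocks gives

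$$\mathbb Ev_j\le Me^{-\alpha jT}W(x)|w_0|^2.$$

Finally, $|w_{jT}|^2\le\max(1,R_1^2/\delta_0^2)\,v_j$, and the Lipschitz bound covers intermediate times. Stability in the sense of (3) follows because $\Theta$ and $\mathcal D$ are locally Lipschitz. ∎

**Proof of Result 4.1(c).** Weak limits of time averages along arbitrary orbit segments of growing length are invariant measures. Hence

$$\limsup_{t\to\infty}\ \sup_{x\in K}\frac1t\int_0^t\rho(x_s)\,ds\le\frac a8.$$

So $W$ is bounded on $K$, and (21) holds on every block with constants independent of $x$.

With noise, compare the model on each block with its noiseless continuation from the start of that block. By Grönwall's inequality, the two differ by at most $M\sigma$ times the number of observations in the block. That number has a finite second moment. Also, $\sqrt{v_j}$ is a Lipschitz function of $w_{jT}$, with constant $\sup\sqrt W$. Thus

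$$(\mathbb Ev_{j+J})^{1/2}\le(1-p_0/2)^{1/2}(\mathbb Ev_j)^{1/2}+M\sigma.$$

Iterating proves the claim. ∎

## D Entropy and time stamps

**Proof of Result 4.2.** For $x\in K$ and $\xi\ne0$, the function $t\mapsto C_mD\Phi_t(x)\xi$ is analytic and not identically zero. So for $V\ne0$ we have $\dim(C_mV_t)=1$ outside a discrete set of times. By invariance, $\int\dim(C_mV)\,d\hat\mu=1$ for every lift.

By Oseledets' theorem, the volume growth rate of any subspace over a typical point is at most $\sum_i\chi_i^+$. If this sum is positive, the unstable Oseledets subspace defines a lift that attains it, and

$$\Delta^*(\mu)=2\sum_i\chi_i^+-\sum_m\lambda_m.$$

If the sum is zero, both conditions in the statement hold. ∎

**Proof of Result 4.3.** We first show that a fixed number of random samples identifies the state, whatever the length of the window. Related identification results appear in Sontag (2002) and Alberti et al. (2026).

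Consider the functions

$$u(t)=\int_0^1CD\Phi_t\big(x+\theta(\bar x-x)\big)\xi\,d\theta,$$

where $x,\bar x\in K$, $|\xi|=1$ and $\bar x-x=|\bar x-x|\xi$. These are the normalized differences of observed trajectories, together with the tangent outputs. They depend smoothly on a parameter in a compact subset of $\mathbb R^{3n}$. Each is analytic and nonzero.

By compactness, their order of vanishing at zero is bounded by some $q\ge1$. A time shift of a member is a positive multiple of a member, so the same bound holds at every time. For each $T$, the van der Corput sublevel estimate gives

$$\operatorname{Leb}\{t\in[0,T]:|u(t)|<\delta\}\le M_T\,\delta^{1/q}.$$

Take $k_0=3nq+1$ independent uniform times in $[0,T]$, and a $\delta$-net of the parameter set. The probability that some member vanishes at all these times is at most $M_T\delta^{-3n+k_0/q}$ for every small $\delta$. It is therefore zero.

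Call a window of length $T$ *good* if its observation times, measured from its start, satisfy $\max_i|u(t_i)|\ge\gamma$ for every member $u$. By compactness and the preceding paragraph, we can choose $\gamma=\gamma(T)>0$ so that a window fails to be good with probability at most

$$p_T=2\,\mathbb P(\operatorname{Poisson}(\lambda T)<k_0)=e^{-\lambda T+O(\log T)}.$$

Choose $\chi>0$ with $\sup_\nu\chi_1(\nu)<\chi<\lambda/2$. By Schreiber (1998),

$$\lim_{t\to\infty}\frac1t\log\max_K\|D\Phi_t\|=\sup_\nu\chi_1(\nu).$$

Hence there is $t_0$ such that sufficiently close points of $K$ separate by a factor of at most $e^{\chi t_0}$ in time $t_0$. Iterate this while the points remain close, and use the diameter of $K$ afterwards. This gives

$$|\Phi_tx-\Phi_t\bar x|\le Me^{\chi t}|x-\bar x|\qquad(x,\bar x\in K,\ t\ge0).$$

Fix $T$ with $r=p_Te^{2\chi T}<1$, and divide time into windows of length $T$. The estimator starts from a point of $K$ nearest to $x'$ and follows the flow. At the end of each good window, it switches to a measurably chosen trajectory in $K$ that minimizes the largest residual in that window. At the start of the window, this trajectory is within $2\sigma/\gamma$ of the true one.

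The windows are independent. Summing over the number of windows since the last good one gives

$$\mathbb E|\hat x_t-x_t|^2\le M\sigma^2\sum_{j\ge0}r^j+Mr^{\lfloor t/T\rfloor}|x'-x|^2,$$

which is the stated bound. ∎
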